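\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\true}{S^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\suc}{\mathrm{Suc}}
\newcommand{\tsp}{t_{\mathrm{sp}}}
\newcommand{\Dsp}{\Delta_{\mathrm{sp}}}
\DeclareMathOperator{\diag}{diag}

\title[Planted dense subgraphs with edges missing not at random]{Limits of recovering a planted dense subgraph\\ from edges missing not at random}
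\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dhara, Gaudio, Mossel and Sandon (2022) showed that a spectral algorithm optimally recovers a planted dense subgraph of linear size when edge statuses are revealed uniformly at random. They asked about statuses that are not missing at random. We let each pair be revealed independently with an unknown probability in $[\alpha,\Gamma\alpha]$, which may depend on the pair and on its status through a rule fixed before the subgraph is planted. The edge densities $p\neq q$ and the bound $\Gamma$ are known constants. The minimax probability of exact recovery tends to $0$ below an explicit threshold $\alpha=t_\Gamma\log n/n$. Above it, the limit is exactly $1/m$, where $m=1+\lfloor\log\Gamma/\log\Gamma_c\rfloor$ and $\Gamma_c$ is the largest likelihood ratio of a single status. This value is attained in polynomial time. Spectral optimality is lost for every $\Gamma>1$: thresholding a linear combination of the outlier eigenvectors of one or two signed adjacency matrices requires strictly more data in the worst case. The factor lost is unbounded, even over parameters with $m=1$.
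\end{abstract}

\maketitle

\section{Introduction}
In the planted dense subgraph problem, a hidden set $\true$ of vertices spans edges with probability $p$, while all other pairs are joined with probability $q$. Dhara, Gaudio, Mossel and Sandon~\cite{DGMS} introduced a censored version, in which the status of each pair is revealed independently with probability $\alpha=t\log n/n$. For $|\true|=\Theta(n)$ they found the value of $t$ at which exact recovery becomes possible. They also showed that it is attained, with no clean-up stage, by thresholding a combination of two eigenvectors of a signed adjacency matrix. Their analysis builds on the entrywise eigenvector bounds of Abbe, Fan, Wang and Zhong~\cite{AFWZ}. The same authors later proved that general two-community censored block models may require two such matrices, and that two suffice~\cite{DGMS2}.

These results assume that censoring is uniform and unrelated to the data. In a survey, however, a tie may be reported more readily than the absence of a tie, and this tendency may vary from pair to pair. The second open question of~\cite{DGMS} asks for a treatment of statuses that are not missing at random. There are two new difficulties:
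\begin{itemize}
\item Selective reporting can make an ordinary set of vertices look dense.
\item The reporting probabilities form $\Theta(n^2)$ unknown parameters, while only $\Theta(n\log n)$ statuses are observed.
\end{itemize}

Earlier work on block models with informative missingness specifies a parametric form for the mechanism~\cite{TBC,LLZ}. We assume only that the reporting probabilities lie within a factor $\Gamma$ of each other, as is common in sensitivity analysis~\cite{Ros,AL,MVBWS}. The result is a semi-random model in which an adversary moves first and the planting is random, as in the hosted coloring model of David and Feige~\cite{DF}. It is known from semi-random planted clique that decoys can force an algorithm to return a list~\cite{CSV,BKS}. It is also known that standard spectral clustering can be misled by monotone changes~\cite{BJK} or by latent geometry~\cite{ASV}. We are not aware of a sharp threshold or an optimal list size for censoring of the present kind. We therefore ask:
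\begin{quote}
\emph{How much unknown bias in the censoring can exact recovery tolerate, and how much can spectral optimality tolerate?}
\end{quote}

\noindent{\bf Our Contributions.} All results concern constant $p\ne q$, constant $\Gamma$, a planted set of linear size, and mechanisms chosen without knowledge of $\true$.
\begin{enumerate}
\item We find the limiting minimax probability of exact recovery for every $t$ other than a threshold value $t_\Gamma$ (Theorem~\ref{thm:main}). It is $0$ below $t_\Gamma$. Above $t_\Gamma$ it descends through the values $1,\frac12,\frac13,\dots$ as $\Gamma$ passes the powers of an explicit constant $\Gamma_c$, and further data do not increase it. A polynomial-time algorithm matches both lower bounds.
\item We show that the spectral optimality theorems of~\cite{DGMS,DGMS2} do not extend to any $\Gamma>1$. Linear combinations of the outlier eigenvectors of two encoding matrices miss the threshold, even if an oracle chooses the coefficients (Theorem~\ref{thm:spectral}). The factor lost is unbounded (Corollary~\ref{cor:factor}). When the planted set is a small enough constant fraction of the vertices, a fixed number of extreme eigenvectors of one matrix fails for every $t$ (Theorem~\ref{thm:extreme}).
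\end{enumerate}

\subsection{Model description and objective}
Throughout, $\rho,p,q\in(0,1)$ and $\Gamma\ge1$ are constants with $p\neq q$. We code a present edge by $1$ and an absent edge by $0$, and write
\[
(p_1,p_0)=(p,1-p),\quad (q_1,q_0)=(q,1-q),\quad (\rho_1,\rho_0)=(\rho,1-\rho),\quad L_s=p_s/q_s .
\]

\begin{definition}[$\Gamma$-biased censoring]
A \emph{mechanism} is a pair $W=(W^0,W^1)$ of symmetric $n\times n$ matrices with entries in $[1,\Gamma]$. Fix a mechanism and $\alpha\in(0,1/\Gamma]$. Draw $\true$ uniformly among the subsets of $[n]$ of size $K=\lfloor\rho n\rfloor$, and let $\sigma$ be its indicator vector. Independently, each pair $\{i,j\}$ gets status $s$ with probability $p_s$ if $i,j\in\true$, and with probability $q_s$ otherwise. A pair with status $s$ is then revealed with probability $\alpha W^s_{ij}$, independently of the other pairs.
\end{definition}

We observe the adjacency matrices $A^0,A^1$ of the revealed pairs of each status. Thus, for $i\ne j$,
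\begin{equation}\label{eq:law}
\PR(A^s_{ij}=1\mid\true)=\alpha\, q_s\,W^s_{ij}\,L_s^{\sigma_i\sigma_j}.
\end{equation}
The case $\Gamma=1$ is the censored model of~\cite{DGMS}.

\medskip
\noindent{\bf Objective.} An estimator knows $\rho,p,q,\alpha,\Gamma$, but not $W$. For an integer $\ell\geq1$, define
\[
\suc_n(\ell)=\sup_{\hat\cL}\ \inf_W\ \PR(\true\in\hat\cL),
\]
where $\hat\cL$ ranges over possibly randomized estimators that return at most $\ell$ sets. In particular, $\suc_n(1)$ is the minimax probability of exact recovery.

\subsection{Main results}
\subsubsection*{The information-theoretic limit.}
Let
\[
\Gamma_c=\max\Big\{\frac pq,\ \frac qp,\ \frac{1-p}{1-q},\ \frac{1-q}{1-p}\Big\},\qquad m=1+\Big\lfloor\frac{\log\Gamma}{\log\Gamma_c}\Big\rfloor .
\]
For positive vectors $\mu,\nu$, the Chernoff--Hellinger divergence of Abbe and Sandon~\cite{AS} is
\[
\Delta_+(\mu,\nu)=\max_{x\in[0,1]}D_x(\mu,\nu),\qquad D_x(\mu,\nu)=\sum_j\big[x\mu_j+(1-x)\nu_j-\mu_j^x\nu_j^{1-x}\big].
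\]
For $w=(w_0,w_1)$, define vectors $\mu(w),\nu(w)\in\R^4$, indexed by $(s,a)\in\{0,1\}^2$, by
\[
\mu(w)_{s,a}=\rho_a\,q_s\,L_s^a\,w_s,\qquad \nu(w)_{s,a}=\rho_a\,q_s\,w_s .
\]
Finally, put
\begin{equation}\label{eq:Delta}
\Delta_\Gamma=\min_{w,w'\in[1,\Gamma]^2}\Delta_+\big(\mu(w),\nu(w')\big),\qquad t_\Gamma=1/\Delta_\Gamma .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\ell\geq1$, and let $\alpha=\alpha_n\le 1/\Gamma$.
\begin{enumerate}
\item If $\alpha=t\log n/n$ for a constant $t<t_\Gamma$, then $\suc_n(\ell)\to0$.
\item If $\liminf_{n}\alpha n/\log n>t_\Gamma$, then $\suc_n(\ell)\to\min\{1,\ell/m\}$, and a polynomial-time estimator attains this limit.
\end{enumerate}
\end{theorem}

For example, let $p=2/3$ and $q=1/3$. Above the threshold, the best probability of exact recovery is $1$ for $\Gamma<2$, it is $1/2$ for $2\le\Gamma<4$, it is $1/3$ for $4\le\Gamma<8$, and so on.

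\begin{remark}\label{rem:threshold}
The value $t_1$ is the threshold of~\cite{DGMS}. Any bias raises it, but only by a bounded amount:
\begin{equation}\label{eq:tbound}
t_1<t_\Gamma\le\frac{2}{\rho(1-\rho)(\sqrt p-\sqrt q)^2}\qquad\text{for all }\Gamma>1.
\end{equation}
For the first inequality, take $s$ with $L_s>1$. At $w=w'=(1,1)$ the maximizer $x\in(0,1)$ is unique, so the derivative of $\Delta_+$ in $w'_s$ is $(1-x)\rho q_s(1-L_s^x)<0$. For the second, use $D_{1/2}(\mu,\nu)=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2$ and project the coordinates $(1,1),(1,0)$ on the unit vector $(\sqrt{1-\rho},-\sqrt\rho)$. The projection of $\sqrt{\nu(w')}$ is $0$, and that of $\sqrt{\mu(w)}$ is $\sqrt{w_1\rho(1-\rho)}(\sqrt p-\sqrt q)$.
\end{remark}

\subsubsection*{The limits of spectral algorithms.}
\begin{definition}
An \emph{encoding} is a nonzero vector $c=(c_0,c_1)$ that does not depend on $n$. Its matrix is $A_c=c_0A^0+c_1A^1$. An \emph{outlier eigenvector} of $A_c$ is one whose eigenvalue has absolute value at least $\log^{2/3}n$. A vector $v\in\R^n$ \emph{separates} $\true$ if
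\[
\min_{i\in\true}v_i\ge\max_{i\notin\true}v_i\qquad\text{or}\qquad \max_{i\in\true}v_i\le\min_{i\notin\true}v_i .
\]
\end{definition}

The signed adjacency matrices of~\cite{DGMS,DGMS2} are given by $c=(-y,1)$ with $y>0$. If $v$ does not separate $\true$, then no thresholding of $v$ or $-v$ produces $\true$, however ties are broken. Let $\omega=\min\{\rho_0,\rho_1\}\cdot\min\{p_0,p_1,q_0,q_1\}$.

\begin{theorem}\label{thm:spectral}
For every $\Gamma>1$ there is a constant $\tsp$ with
\[
\tsp>t_\Gamma\qquad\text{and}\qquad \tsp\ge\frac{\sqrt\Gamma}{8\log(2/\omega)}
\]
such that the following holds. If $\alpha=t\log n/n$ with $0<t<\tsp$, then there is a sequence of mechanisms under which, for any two encodings $c,c'$, with high probability no nonzero linear combination of the outlier eigenvectors of $A_c$ and $A_{c'}$ separates $\true$.
\end{theorem}

Under these mechanisms a signed adjacency matrix has exactly two outlier eigenvalues, unless $y=q/(1-q)$. So the theorem covers the censored algorithm of~\cite{DGMS} and, apart from that value of $y$, the two-matrix algorithms of~\cite{DGMS2}. Here the top two eigenvalues are understood in absolute value. Combining the theorem with~\eqref{eq:tbound} gives the following.

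\begin{corollary}\label{cor:factor}
Let $\Gamma\ge5$, $\rho=p=1/2$ and $q=\Gamma^{-2}$, so that $m=1$. If $t>32$, a polynomial-time algorithm recovers $\true$ with high probability under every mechanism. The spectral failure in Theorem~\ref{thm:spectral} occurs for all $t<\sqrt\Gamma/(16\log(2\Gamma))$.
\end{corollary}

An algorithm that uses a fixed number of eigenvectors of one matrix, as in~\cite{DGMS}, can fail for all $t$ under arbitrarily small bias.

\begin{theorem}\label{thm:extreme}
Fix $p\neq q$, $\Gamma>1$ and an integer $k\ge1$. There is $\rho^*>0$ such that the following holds for $\rho<\rho^*$. For every encoding $c$ and every constant $t>0$, with $\alpha=t\log n/n$, there is a sequence of mechanisms under which, with high probability, no nonzero linear combination of the eigenvectors for the $k$ largest and $k$ smallest eigenvalues of $A_c$ separates $\true$.
\end{theorem}

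\subsection{Proof ideas}
By~\eqref{eq:law}, planting a set multiplies the rate of status $s$ inside it by $L_s$. A mechanism can do the same to $m-1$ random decoys. The $m$ sets are then exchangeable given the data, which gives the bound $\ell/m$.

The main work is to show that no mechanism does better. Consider the graph of revealed pairs of one status. Since $\true$ is independent of $W$, a typical vertex outside $\true$ has a fraction $\rho$ of its neighbors in $\true$. A typical vertex inside has a different fraction, which also does not depend on $W$. We call a set with these two fractions \emph{admissible}. We prove a dichotomy: an admissible set is either close to $\true$, or close to a set that is essentially independent of $\true$. Hence $\true$ multiplies the density by $L_s$ inside every region cut out by the other candidates. We keep only the candidates with this property. If $k$ remain, two regions have densities in ratio about $\Gamma_c^k$. Since no ratio exceeds $\Gamma\Gamma_c$, we get $k\le m$.

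The threshold $t_\Gamma$ comes from classifying one vertex when the others are known. Its row of $W$ matters only through two averages $w=(w_0,w_1)$, so we must test the convex family $\mu(w)$ against the convex family $\nu(w')$. The pairs leading to the complement of $\true$, which are uninformative when $\Gamma=1$, now serve to calibrate $w$. We use the test of a least favorable pair, following Huber and Strassen~\cite{HS} and Goldenshluger, Juditsky and Nemirovski~\cite{GJN}. The converse adapts the argument with equal degree profiles from~\cite{AS,DGMS}.

For Theorem~\ref{thm:spectral}, we reduce eigenvector entries to linear functions of degree profiles, as in~\cite{DGMS2}. The mechanism makes some vertices report more often. The outlier eigenvectors of every encoding then give extra weight to pairs leading to these vertices, and no linear combination removes this weighting.

\subsection{Discussion and future work}
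\begin{enumerate}
\item It is essential that $W$ does not depend on $\true$. Otherwise, once $\Gamma\ge\Gamma_c$, the choice $W^s_{ij}=\max\{1,L_s\}L_s^{-\sigma_i\sigma_j}$ makes the observation independent of $\true$.
\item Our spectral lower bounds do not cover degree-normalized matrices. It remains open whether their eigenvectors reach $t_\Gamma$ without a clean-up stage.
\item Our algorithm searches a net whose size is a very large constant. A practical algorithm would be of interest, as would the behavior at $t=t_\Gamma$.
\end{enumerate}

\noindent{\bf Organization.} Section~\ref{sec:algs} describes the algorithm, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:impossible} proves the information-theoretic lower bounds and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:spectral} proves Theorems~\ref{thm:spectral} and~\ref{thm:extreme}.

\medskip
\noindent{\bf Notation.} For $v\in\R^n$ we write $\|v\|=\|v\|_2/\sqrt n$. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ is the largest Euclidean norm of a row. The entrywise product is $\circ$. Functions act on vectors entrywise, and a scalar added to a vector is added to each entry. The indicator of $T$ is $\one_T$, and $\one=\one_{[n]}$. An \emph{atom} of a family of subsets of $[n]$ is an intersection, possibly empty, that involves each member or its complement. The only atom of the empty family is $[n]$.

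\section{Main Algorithms}\label{sec:algs}
In this section and the next, $\alpha=t\log n/n$ for a constant $t>0$.

\subsection{Finding at most $m$ candidates}
Choose $s$ with $\max\{L_s,1/L_s\}=\Gamma_c$, and put
\[
L=L_s,\qquad M=\frac{A^s}{\alpha nq_s},\qquad \kappa=\frac{\rho L}{\rho L+1-\rho}-\rho,\qquad e(U)=\frac1n\one_U^TM\one_U .
\]
Note that $0<|\kappa|<1$. Given $\ve>0$, a set $T$ with indicator $\tau$ is \emph{admissible} if
\[
\big\|M\tau-(M\one)\circ(\rho+\kappa\tau)\big\|\le\ve\qquad\text{and}\qquad\big||T|/n-\rho\big|\le\ve .
\]
The first two steps below use subspace enumeration, as in~\cite{ABS}.

\begin{algorithm}[H]
\caption{Candidate sets}\label{alg:cand}
\begin{algorithmic}[1]
\Require The matrix $M$, the parameters, and a constant $\ve>0$.
\Ensure A family of subsets of $[n]$.
\State Let $\mathcal V$ be spanned by the eigenvectors of $M$ with eigenvalues of absolute value at least $\ve^2$. If $\dim\mathcal V>\ve^{-5}$ or $\|M\|_2>1/\ve$, return the empty family.
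\State Form an $\ve^2$-net of $\{v\in\mathcal V:\|v\|\le1/\ve\}$ in the norm $\|\cdot\|$, of size bounded in terms of $\ve$.
\State For each $v$ in the net, let $T(v)=\{i:\kappa\,(v_i-(\rho+\kappa/2)(M\one)_i)>0\}$.
\State Among the admissible sets $T(v)$, choose a maximal family $\cL$ whose members have pairwise symmetric differences of size at least $\rho(1-\rho)n$.
\State Return each $T\in\cL$ such that, for every atom $U$ of $\cL\setminus\{T\}$,
\begin{equation}\label{eq:test}
\big||U\cap T|-\rho|U|\big|\le\sqrt\ve\,n,\qquad\big|(1-\rho)^2e(U\cap T)-L\rho^2e(U\setminus T)\big|\le\sqrt\ve .
\end{equation}
\end{algorithmic}
\end{algorithm}

\subsection{Exact list recovery}
The function $D_x(\mu(w),\nu(w'))$ is continuous, concave in $x$, and convex in $(w,w')$. By the minimax theorem it has a saddle point $(x,w^*,w'^*)$, with value $\Delta_\Gamma>0$. Since $D_0=D_1=0$, we have $x\in(0,1)$. We fix this saddle point for the rest of the paper and write
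\begin{equation}\label{eq:saddle}
\mu=\mu(w^*),\quad\nu=\nu(w'^*),\quad h=\log(\mu/\nu),\quad z^*=\mu^x\circ\nu^{1-x},\quad\beta=\|\mu\|_1-\|\nu\|_1 .
\end{equation}
The identity $D_x(\mu,\nu)=\Delta_\Gamma$ can be rewritten as
\begin{equation}\label{eq:zid}
\|z^*\|_1-\|\mu\|_1=-\Delta_\Gamma-(1-x)\beta,\qquad\|z^*\|_1-\|\nu\|_1=-\Delta_\Gamma+x\beta .
\end{equation}
The \emph{degree profile} $d_i(T)\in\R^4$ has entries $d_i(T)_{s,1}=\sum_{j\in T}A^s_{ij}$ and $d_i(T)_{s,0}=\sum_{j\notin T}A^s_{ij}$.

\begin{algorithm}[H]
\caption{List recovery under $\Gamma$-biased censoring}\label{alg:list}
\begin{algorithmic}[1]
\Require The matrices $A^0,A^1$, the parameters, and a constant $\ve>0$.
\Ensure A list of estimates of $\true$.
\State Run Algorithm~\ref{alg:cand}.
\State To each set returned, apply $\lceil\log n\rceil$ times the map $\Phi(T)=\{i:\langle h,d_i(T)\rangle>\beta t\log n\}$.
\State Return the resulting sets.
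\end{algorithmic}
\end{algorithm}

Apart from one eigendecomposition, the work consists of $O(\log n)$ matrix-vector products and set operations. So the running time is polynomial.

\begin{theorem}\label{thm:alg}
Let $t>t_\Gamma$, and let $\ve>0$ be small enough in terms of $\rho,p,q,\Gamma,t$. Under every sequence of mechanisms, with high probability Algorithm~\ref{alg:list} returns at most $m$ sets, one of which is $\true$.
\end{theorem}

\section{Analyzing the list recovery algorithm}\label{sec:analysis}
We use two standard bounds. By Hoeffding's inequality for sampling without replacement, for each fixed $v\in[0,\Gamma]^n$,
\begin{equation}\label{eq:hoeffding}
\PR\big(|\langle v,\sigma-\rho\rangle|>n^{2/3}\big)\le e^{-\Omega(n^{1/3})}.
\end{equation}
Next, let $X$ be symmetric with zero diagonal and independent $[0,1]$-valued entries above it, with means $O(\log n/n)$. Then $\|X-\E X\|_2=O(\sqrt{\log n})$ with high probability~\cite[Theorem~5]{HWX}. In particular, with high probability,
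\begin{equation}\label{eq:norm}
\big\|A^s-\E[A^s\mid\true]\big\|_2=O(\sqrt{\log n}),\qquad s=0,1 .
\end{equation}
Theorem~\ref{thm:alg} follows from the next two lemmas, which hold under every sequence of mechanisms.

\begin{lemma}\label{lem:cand}
There is $C=C(\rho,p,q,\Gamma)$ such that, for every small enough constant $\ve$, with high probability Algorithm~\ref{alg:cand} returns at most $m$ sets, one of which satisfies $|T\triangle\true|\le C\ve^2n$.
\end{lemma}

\begin{lemma}\label{lem:margin}
If $t>t_\Gamma$, there is $\eta>0$ such that with high probability $\langle h,d_i(\true)\rangle\ge(\beta+\eta)t\log n$ for all $i\in\true$, and $\langle h,d_i(\true)\rangle\le(\beta-\eta)t\log n$ for all $i\notin\true$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume~\eqref{eq:norm} and the conclusions of both lemmas. Let $R=A^0+A^1$. For any set $T$, put $Z=T\triangle\true$ and $Z'=\Phi(T)\triangle\true$. We have
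\[
|\langle h,d_i(T)-d_i(\true)\rangle|\le2\|h\|_\infty(R\one_Z)_i .
\]
So each $i\in Z'$ has $(R\one_Z)_i\ge\eta't\log n$, where $\eta'=\eta/(2\|h\|_\infty)$. The entries of $\E[R\mid\true]$ are at most $\Gamma\alpha$, and therefore
\[
\eta't\log n\,|Z'|\le\one_{Z'}^TR\one_Z\le\Gamma\alpha|Z||Z'|+O\big(\sqrt{|Z||Z'|\log n}\big).
\]
If $|Z|\le\eta'n/(2\Gamma)$, this gives $|Z'|=O(|Z|/\log n)$, so $|Z'|\le|Z|/3$ for large $n$. This holds for all such $T$ simultaneously. Choose $\ve$ with $C\ve^2\le\eta'/(2\Gamma)$. After $\lceil\log n\rceil$ rounds, the candidate from Lemma~\ref{lem:cand} has no errors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
The pair $(w^*,w'^*)$ minimizes $D_x(\mu(w),\nu(w'))$ over the box. The directional derivatives towards any $w\in[1,\Gamma]^2$ are thus nonnegative:
\[
\langle\mu(w)-\mu,\,1-e^{-(1-x)h}\rangle\ge0,\qquad\langle\nu(w)-\nu,\,1-e^{xh}\rangle\ge0 .
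\]
Since $\mu\circ e^{-(1-x)h}=\nu\circ e^{xh}=z^*$, it follows from~\eqref{eq:zid} that
\begin{equation}\label{eq:lfp}
\langle\mu(w),e^{-(1-x)h}-1\rangle\le-\Delta_\Gamma-(1-x)\beta,\qquad\langle\nu(w),e^{xh}-1\rangle\le-\Delta_\Gamma+x\beta .
\end{equation}
Let $w^{(i)}_s=n^{-1}\sum_jW^s_{ij}$ and $d_i=d_i(\true)$. Apply~\eqref{eq:hoeffding} to all rows of $W^0$ and $W^1$. With high probability, uniformly in $i$, the vector $\E[d_i\mid\true]/(t\log n)$ equals $\mu(w^{(i)})+o(1)$ if $i\in\true$, and $\nu(w^{(i)})+o(1)$ otherwise. Condition on such an $\true$.

Each pair contributes to at most one coordinate of $d_i$. Hence $\log\E e^{\langle y,d_i\rangle}\le\langle\E d_i,e^y-1\rangle$ for all $y\in\R^4$. Use Markov's inequality with $y=-(1-x)h$ for $i\in\true$, and with $y=xh$ otherwise. By~\eqref{eq:lfp}, vertex $i$ violates its bound with probability at most $n^{-t(\Delta_\Gamma-\eta)+o(1)}$. Choose $\eta$ with $t(\Delta_\Gamma-\eta)>1$ and take a union bound.
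\end{proof}

It remains to prove Lemma~\ref{lem:cand}. For the rest of this section, $W$ denotes the matrix $W^s$ of the status used to define $M$. We need a spectral form of the weak regularity lemma of Frieze and Kannan~\cite{FK}.

\begin{lemma}\label{lem:regularity}
For large $n$, there is a partition of $[n]$ into at most $\log n$ cells, depending only on $W$, such that $\|W-\Pi W\Pi\|_2=o(n)$. Here $\Pi$ is the projection that averages a vector over each cell.
\end{lemma}

\begin{proof}
Let $\delta\in(0,1)$. Since $\|W/n\|_F\le\Gamma$, at most $\Gamma^2/\delta^2$ eigenvalues of $W/n$ have absolute value at least $\delta$. Take orthogonal eigenvectors $\phi$ for them, with $\|\phi\|=1$. The eigenvalue equation gives $\|\phi\|_\infty\le\Gamma/\delta$. Partition the vertices by the values $\lfloor\phi_i/\delta^3\rfloor$ for all these $\phi$. The number of cells is bounded in terms of $\delta$ and $\Gamma$, and $\|(I-\Pi)\phi\|\le\delta^3$. Hence
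\[
\|W-\Pi W\Pi\|_2\le2\|(I-\Pi)W\|_2\le2(1+\Gamma^3)\delta n .
\]
Now let $\delta\to0$ slowly enough.
\end{proof}

Call a vector \emph{cellwise} if it is constant on each cell. Applying~\eqref{eq:hoeffding} to the cells shows that, with high probability,
\begin{equation}\label{eq:indep}
n^{-1}|\langle g,\sigma-\rho\rangle|\le o(1)\|g\|_\infty\qquad\text{for all cellwise $g$ simultaneously.}
\end{equation}
We assume~\eqref{eq:norm} and~\eqref{eq:indep} for the rest of the section, and the remaining arguments are deterministic. The letter $C$ denotes constants depending only on $\rho,p,q,\Gamma$. We write $u\approx v$ if $\|u-v\|\le C\ve$. We take $\ve$ small and then $n$ large.

Define
\[
B=\Pi W\Pi/n,\quad\bar w=B\one,\quad Q=\diag(\bar w)^{-1}B,\quad\Lambda_{ij}=B_{ij}L^{\sigma_i\sigma_j},\quad r_i=\bar w_i(\rho L^{\sigma_i}+1-\rho).
\]
The entries of $nB$ and $\bar w$ lie in $[1,\Gamma]$. Those of $n\Lambda$ and $r$ lie in the interval
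\[
\mathcal I=[\min\{1,L\},\ \Gamma\max\{1,L\}].
\]
Multiplying the entries of a matrix $X$ by $L^{\sigma_i\sigma_j}$ gives $X+(L-1)\diag(\sigma)X\diag(\sigma)$. So Lemma~\ref{lem:regularity} and~\eqref{eq:norm} imply $\|M-\Lambda\|_2=o(1)$.

The matrix $Q$ is stochastic, $\|Q\|_2\le\Gamma$, and its rows and columns are cellwise. By~\eqref{eq:indep}, each cellwise $g$ with $\|g\|_\infty\le C$ satisfies
\begin{equation}\label{eq:Qsplit}
\|Q(\sigma\circ g)-\rho Qg\|_\infty=o(1),\qquad\|\sigma\circ g\|^2=\rho\|g\|^2+o(1).
\end{equation}
For $\tau\in\{0,1\}^n$, let $f_1=Q(\sigma\circ\tau)/\rho$ and $f_0=Q((1-\sigma)\circ\tau)/(1-\rho)$. Then $(\Lambda\tau)_i=\bar w_i[\rho L^{\sigma_i}f_{1,i}+(1-\rho)f_{0,i}]$, that is,
\begin{equation}\label{eq:key}
\Lambda\tau=r\circ\big[f_0+(\rho+\kappa\sigma)\circ(f_1-f_0)\big].
\end{equation}
Taking $\tau=\one$ and $\tau=\sigma$, we obtain
\begin{equation}\label{eq:Msigma}
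\|M\one-r\|=o(1),\qquad\|M\sigma-r\circ(\rho+\kappa\sigma)\|=o(1).
\end{equation}
Consequently, the indicator $\tau$ of any admissible set satisfies
\begin{equation}\label{eq:P}
P\tau\approx\rho+\kappa\tau,\qquad\text{where }P=\diag(r)^{-1}\Lambda .
\end{equation}

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
If $\tau$ is the indicator of an admissible set, then either $\tau\approx\sigma$, or $\tau\approx\hat g$ for a cellwise $\hat g\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
Let $f=f_1-f_0$ and $g=(f_0+\rho f-\rho)/\kappa$. Both are cellwise, with entries bounded by $C$. By~\eqref{eq:key} and~\eqref{eq:P},
\[
\tau\approx g+\sigma\circ f .
\]
Substitute this in the definitions of $f_1$ and $f_0$. By~\eqref{eq:Qsplit}, we get $f_1\approx Q(g+f)$ and $f_0\approx Qg$. Hence $f\approx Qf$. If $\bar f$ is the mean entry of $f$, then
\[
\sum_i\bar w_i(f_i-\bar f)(f-Qf)_i=\frac12\sum_{i,j}B_{ij}(f_i-f_j)^2\ge\|f-\bar f\|_2^2 .
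\]
By Cauchy--Schwarz, $\|f-\bar f\|\le\Gamma\|f-Qf\|\le C\ve$. Thus $\tau\approx g+\bar f\sigma$.

Round each entry of $g$ to the nearer of $0$ and $1$, with ties going to $0$, and call the result $\hat g$. Then
\[
\|(1-\sigma)\circ(g-\hat g)\|\le\|(1-\sigma)\circ(g-\tau)\|\le C\ve .
\]
The second part of~\eqref{eq:Qsplit} gives $g\approx\hat g$, and so $\tau-\hat g\approx\bar f\sigma$. The entries of $\tau-\hat g$ lie in $\{-1,0,1\}$. Looking at the coordinates in $\true$, we see that $\bar f$ is within $C\ve$ of some $j\in\{-1,0,1\}$. Therefore $\tau\approx\hat g+j\sigma$.

If $j=0$, we have the second alternative. If $j=1$, each $i\in\true$ with $\hat g_i=1$ contributes an error of at least $1$. So $\sigma\circ\hat g\approx0$. Then $\hat g\approx0$ by~\eqref{eq:Qsplit}, and $\tau\approx\sigma$.

If $j=-1$, the same reasoning gives $\hat g\approx\one$ and $\tau\approx1-\sigma$. The size condition in admissibility then forces $|1-2\rho|\le C\ve$. On the other hand, $g\approx\one$, $f_0\approx Qg\approx\one$ and $f\approx-\one$. The definition of $g$ gives $|\kappa-(1-2\rho)|\le C\ve$. Together these say $|\kappa|\le C\ve$, which is false for small $\ve$.
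\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cand}]
\emph{Step 1: the net yields an admissible set near $\true$.} We have $\|\Lambda\|_F\le C$. By Weyl's inequality, $\|M\|_2\le C$ and $\dim\mathcal V\le C\ve^{-4}$, so the algorithm does not stop at its first step. The vector $M\sigma$ is within $\ve^2$ of its projection on $\mathcal V$. Hence some $v$ in the net has $\|v-M\sigma\|\le2\ve^2$. By~\eqref{eq:Msigma},
\[
\big\|\kappa\,(v-(\rho+\kappa/2)M\one)-\kappa^2r\circ(\sigma-1/2)\big\|\le3\ve^2 .
\]
The entries of the second vector are bounded away from zero, and are positive exactly on $\true$. So $\tau=\one_{T(v)}$ satisfies $\|\tau-\sigma\|\le C\ve^2$. Using~\eqref{eq:Msigma} again,
\[
\|M\tau-(M\one)\circ(\rho+\kappa\tau)\|\le\|M(\tau-\sigma)\|+\|\kappa r\circ(\tau-\sigma)\|+o(1)\le C\ve^2 .
\]
Also $||T(v)|/n-\rho|\le C\ve^4$. Thus $T(v)$ is admissible.

\emph{Step 2: exactly one member of $\cL$ is near $\true$.} In the second alternative of Lemma~\ref{lem:dichotomy}, the mean of $\hat g$ is within $C\ve$ of $\rho$. By~\eqref{eq:indep}, $\|\hat g-\sigma\|^2$ is then within $C\ve$ of $2\rho(1-\rho)$. So every set of the second kind differs from the set of Step~1 in more than $\rho(1-\rho)n$ vertices. By maximality, $\cL$ contains a set $T^\circ$ with $\one_{T^\circ}\approx\sigma$. The separation required of $\cL$ forces all its other members to be of the second kind.

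\emph{Step 3: $|\cL|\le N$ for a constant $N$ that does not depend on $\ve$.} Let $\delta=|\kappa|\sqrt{\rho(1-\rho)}/3$. By~\eqref{eq:P}, the indicators of distinct members satisfy $\|P\tau-P\tau'\|\ge2\delta$. Obtain $P'$ from $P$ by setting the singular values below $\delta$ to zero. Since $\|P\|_F\le C$, the rank of $P'$ is at most $C/\delta^2$. Since $\|\tau-\tau'\|\le1$, the points $P'\tau$ are $\delta$-separated. They lie in a ball of radius $C$ in a space of bounded dimension, so their number is bounded. From now on we absorb $N$ into $C$.

\emph{Step 4: $T^\circ$ is returned.} Let $U$ be an atom of $\cL\setminus\{T^\circ\}$. By Steps~2 and~3, $\one_U\approx g$ for some cellwise $g\in\{0,1\}^n$. So $\one_{U\cap T^\circ}\approx g\circ\sigma$ and $\one_{U\setminus T^\circ}\approx g\circ(1-\sigma)$. By~\eqref{eq:indep}, $||U\cap T^\circ|-\rho|U||\le C\ve n$. Now replace $M$ by $\Lambda$, and apply~\eqref{eq:indep} in each argument of the quadratic form. This gives
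\[
\big|e(U\cap T^\circ)-L\rho^2\,g^TBg/n\big|\le C\ve,\qquad\big|e(U\setminus T^\circ)-(1-\rho)^2\,g^TBg/n\big|\le C\ve .
\]
As $C\ve\le\sqrt\ve$, the test~\eqref{eq:test} is passed.

\emph{Step 5: at most $m$ sets are returned.} Suppose that $T_1,\dots,T_k$ are returned. Some atom $V$ of $\cL$ has at least $2^{-N}n$ vertices. For $b\in\{0,1\}^k$, define an atom $V_b$ of $\cL$ as follows. It uses $T_j$ if $b_j=1$ and the complement of $T_j$ if $b_j=0$. For the other members of $\cL$, it makes the same choices as $V$.

Suppose that $b$ and $b'$ differ only in coordinate $j$, with $b_j=1$. Then $V_b\cup V_{b'}$ is an atom of $\cL\setminus\{T_j\}$, and~\eqref{eq:test} reads
\[
\big|(1-\rho)|V_b|-\rho|V_{b'}|\big|\le\sqrt\ve\,n,\qquad\big|(1-\rho)^2e(V_b)-L\rho^2e(V_{b'})\big|\le\sqrt\ve .
\]
Starting at $V$ and using the first inequality at most $N$ times, we get $|V_b|\ge n/C$ for every $b$. The densities $\gamma_b=n^2e(V_b)/|V_b|^2$ therefore satisfy $|\gamma_b-L\gamma_{b'}|\le C\sqrt\ve$. Changing the coordinates one at a time gives
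\[
|\gamma_{(1,\dots,1)}-L^k\gamma_{(0,\dots,0)}|\le C\sqrt\ve .
\]
Since $\|M-\Lambda\|_2=o(1)$, each $\gamma_b$ is within $o(1)$ of $\mathcal I$. The endpoints of $\mathcal I$ have ratio $\Gamma\Gamma_c$, so $\Gamma_c^k\le\Gamma\Gamma_c+C\sqrt\ve$. By the definition of $m$, we have $\Gamma_c^{m+1}>\Gamma\Gamma_c$. Hence $k\le m$ for small $\ve$.
\end{proof}

\section{Impossibility of recovery under biased censoring}\label{sec:impossible}
Both lower bounds use a random mechanism that is independent of $\true$. The success probability under such a mechanism is an average over $W$, so it bounds the infimum over $W$ from above.

\begin{proposition}\label{prop:decoy}
For every sequence $\alpha\le1/\Gamma$, we have $\suc_n(\ell)\le\ell/m+o(1)$.
\end{proposition}

\begin{proposition}\label{prop:local}
If $\alpha=t\log n/n$ with $t<t_\Gamma$, then $\suc_n(\ell)\to0$ for every fixed $\ell$.
\end{proposition}

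\begin{proof}[Proof of Theorem~\ref{thm:main}]
The propositions give Part~(1) and the upper bound in Part~(2). For the matching estimator, choose $t$ with $t_\Gamma<t<\liminf\alpha n/\log n$. Keep each revealed pair independently with probability $t\log n/(\alpha n)$. This produces the model with the same mechanism and with $\alpha$ replaced by $t\log n/n$. Run Algorithm~\ref{alg:list}. If it returns more than $\ell$ sets, keep $\ell$ of them uniformly at random. By Theorem~\ref{thm:alg}, the success probability is at least $\min\{1,\ell/m\}-o(1)$. This holds along every sequence of mechanisms, and hence uniformly in $W$.
\end{proof}

\subsection{Decoys: Proof of Proposition~\ref{prop:decoy}}
Let $T_1,\dots,T_{m-1}$ be independent uniform $K$-subsets of $[n]$, and set
\[
W^s_{ij}=b_s\,L_s^{\#\{k\le m-1\,:\,i,j\in T_k\}},\qquad b_s=\max\{1,L_s^{-(m-1)}\}.
\]
These entries lie in $[1,\Gamma_c^{m-1}]\subseteq[1,\Gamma]$. Write $T_m=\true$. Given all $m$ sets, the pairs are independent, and by~\eqref{eq:law},
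\[
\PR(A^s_{ij}=1\mid T_1,\dots,T_m)=\alpha\,q_s\,b_s\,L_s^{\#\{k\le m\,:\,i,j\in T_k\}} .
\]
This is symmetric in $T_1,\dots,T_m$, which are i.i.d. So $\PR(T_k\in\hat\cL)$ is the same for all $k$. The $m$ sets are distinct with probability $1-o(1)$, and in that case at most $\ell$ of them lie in $\hat\cL$. Hence $m\,\PR(\true\in\hat\cL)\le\ell+o(1)$. \qed

\subsection{Ambiguous vertices: Proof of Proposition~\ref{prop:local}}
For positive vectors $z,\lambda$, let
\[
I(z,\lambda)=\sum_j\big[z_j\log(z_j/\lambda_j)-z_j+\lambda_j\big].
\]
Fix a set $E$ of $2\lfloor n/\log^2n\rfloor$ vertices. Call $i\in E$ \emph{isolated} if no pair between $i$ and $E$ is revealed. The next lemma is a variant of~\cite[Lemma~2.4]{DGMS2}, and will be used again in Section~\ref{sec:spectral}.

\begin{lemma}\label{lem:profiles}
Let $\alpha=t\log n/n$, and condition on $\true$ and $W$. Let $F\subseteq E$ have size $n^{1-o(1)}$. Let $[n]\setminus E$ be split into a fixed number of classes $V_j$, of sizes $(\phi_j+o(1))n$ with $\phi_j>0$. Suppose that every pair between $F$ and $V_j$ is revealed with status $s$ with probability $\alpha\lambda_{s,j}/\phi_j$, for constants $\lambda_{s,j}>0$. Let $z$ be a fixed positive vector with $tI(z,\lambda)<1$. Then, with high probability, $n^{\Omega(1)}$ isolated vertices of $F$ have exactly $\lfloor z_{s,j}t\log n\rfloor$ revealed pairs of status $s$ to $V_j$, for all $s$ and $j$.
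\end{lemma}

\begin{proof}
A vertex fails to be isolated with probability at most $\Gamma\alpha|E|=o(1)$. So with high probability at least half of $F$ is isolated. Condition on the pairs inside $E$.

Consider a class of size $N$ whose two statuses are revealed with probabilities $\pi_0,\pi_1=O(\log n/n)$. Given counts $d_0,d_1=O(\log n)$ have probability
\[
\frac{N!\,\pi_0^{d_0}\pi_1^{d_1}(1-\pi_0-\pi_1)^{N-d_0-d_1}}{d_0!\,d_1!\,(N-d_0-d_1)!}=(1+o(1))\prod_{s}e^{-N\pi_s}\frac{(N\pi_s)^{d_s}}{d_s!}.
\]
By Stirling's formula, each vertex of $F$ has all the required counts with probability $n^{-tI(z,\lambda)+o(1)}$. These events are independent over $F$. The number of isolated vertices with these counts is thus binomial, with mean $n^{1-tI(z,\lambda)+o(1)}$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Recall~\eqref{eq:saddle}. As $x$ is an interior maximizer, the derivative of $D_x(\mu,\nu)$ in $x$ vanishes. This says that $\langle z^*,h\rangle=\beta$. Together with~\eqref{eq:zid}, it gives
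\begin{equation}\label{eq:equalrates}
I(z^*,\mu)=I(z^*,\nu)=\Delta_\Gamma .
\end{equation}
Let $(\xi_i)_{i\in E}$ be independent fair bits. For $i\in E$ and $j\notin E$, set $W^s_{ij}=w^*_s$ if $\xi_i=1$, and $W^s_{ij}=w'^*_s$ if $\xi_i=0$. Extend this symmetrically, and set all other entries to $1$.

Let $U$ be the set of isolated $i\in E$ with $\sigma_i=\xi_i$ and $d_i(\true)=\lfloor z^*t\log n\rfloor$. With high probability, the sets $F_a=\{i\in E:\sigma_i=\xi_i=a\}$, for $a=0,1$, both have size $\Theta(|E|)$. Split $[n]\setminus E$ into two classes according to $\sigma$. Apply Lemma~\ref{lem:profiles} to $F_1$ with $\lambda=\mu$, and to $F_0$ with $\lambda=\nu$. Since $t\Delta_\Gamma<1$, both $U\cap\true$ and $U\setminus\true$ have size $n^{\Omega(1)}$ with high probability.

Now give the estimator the set $U$ and all values of $\sigma$ and $\xi$ outside $U$, in addition to the observation. A configuration compatible with this information is specified by a subset of $U$ of the known size $|U\cap\true|$, with $\xi=\sigma$ on $U$. Every such subset is compatible, because the profiles of isolated vertices depend only on $\sigma$ outside $E$. These configurations have equal prior probability. They also have equal likelihood, for the following reasons.
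\begin{itemize}
\item Pairs that do not meet $U$ have the same law in all of them.
\item Each pair between $U$ and $E$ is censored, which has probability $1-\alpha$ in all of them.
\item All vertices of $U$ have the same profile. So the pairs from $i\in U$ to $[n]\setminus E$ contribute a factor that depends only on $\sigma_i$, and the product over $U$ depends only on $|U\cap\true|$.
\end{itemize}
The posterior law of $\true$ is therefore uniform on $\binom{|U|}{|U\cap\true|}$ sets. With high probability this number is at least $n^{\Omega(1)}$, so a list of size $\ell$ succeeds with probability $o(1)$.
\end{proof}

\section{Failure of spectral algorithms}\label{sec:spectral}
\subsection{Outlier eigenvectors: Proof of Theorem~\ref{thm:spectral}}
Let $\phi=\Gamma^{-1/2}\in(0,1)$. Split the set $E$ of the previous section into halves $E_1$ and $E_0$. Fix a set $H\subseteq[n]\setminus E$ of size $\lfloor\phi n\rfloor$. Put $\theta_i=\sqrt\Gamma$ for $i\in H$, and $\theta_i=1$ otherwise. Given $w,w'\in[1,\Gamma]^2$, consider the mechanism
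\begin{equation}\label{eq:mech}
W^s_{ij}=\begin{cases}w_s&\text{for pairs between $E_1$ and $[n]\setminus E$},\\ w'_s&\text{for pairs between $E_0$ and $[n]\setminus E$},\\ \theta_i\theta_j&\text{otherwise.}\end{cases}
\end{equation}
Define the \emph{weighted profile} $y_i\in\R^4$ by
\[
(y_i)_{s,a}=\frac1{t\log n}\sum_{j:\sigma_j=a}\theta_jA^s_{ij}.
\]
The cost of producing a weighted profile $y$ is
\[
J(y,\lambda)=\inf\big\{I(z,(1-\phi)\lambda)+I(z',\phi\lambda)\ :\ z,z'\in(0,\infty)^4,\ z+\sqrt\Gamma z'=y\big\}.
\]
Set
\[
\Dsp=\inf_{w,w'\in[1,\Gamma]^2}\ \inf_{y\in(0,\infty)^4}\ \max\{J(y,\mu(w)),\,J(y,\nu(w'))\}.
\]

\begin{lemma}\label{lem:rates}
If $\Gamma>1$, then $\Dsp<\Delta_\Gamma$ and $\Dsp\le8\log(2/\omega)/\sqrt\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:entrywise}
Fix an encoding $c$, and let $\bar p=\sum_sc_sp_s$ and $\bar q=\sum_sc_sq_s$. Put $k=2$ if $\bar q(\bar p-\bar q)\ne0$, and $k=1$ otherwise. There are linearly independent $g_1,\dots,g_k\in\R^2$, not depending on $n$, such that the following holds with high probability under~\eqref{eq:mech}. The matrix $A_c$ has exactly $k$ outlier eigenvalues, all simple. Their unit eigenvectors $u_l$, with suitable signs, satisfy
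\[
\sqrt n\,(u_l)_i=\langle c\otimes g_l,y_i\rangle+o(1+\|y_i\|_1)
\]
uniformly over isolated $i\in E$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
By Lemma~\ref{lem:rates}, it suffices to prove the failure whenever $t\Dsp<1$. Choose $w,w',y$ with $tJ(y,\mu(w))<1$ and $tJ(y,\nu(w'))<1$, and use the mechanism~\eqref{eq:mech}. Let $e_1,\dots,e_4$ be the standard basis of $\R^4$. Perturbing $z$ in the definition of $J$, we find $\delta>0$ such that both inequalities also hold at the eight points $y\pm\delta e_j$.

Split $[n]\setminus E$ into four classes according to $\sigma$ and membership in $H$. By~\eqref{eq:hoeffding}, their relative sizes tend to $\rho_a(1-\phi)$ and $\rho_a\phi$, and the sets $E_1\cap\true$ and $E_0\setminus\true$ have size $\Theta(|E|)$. Apply Lemma~\ref{lem:profiles} to these two sets. With high probability, each of the eight points is within $o(1)$ of the weighted profile of an isolated vertex in $\true$, and of an isolated vertex outside $\true$. Fix these sixteen vertices.

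If $c$ and $c'$ are proportional, the two matrices have the same outlier eigenvectors with high probability, by Lemma~\ref{lem:entrywise}, and we discard $c'$. In either case the vectors $c\otimes g_l$ and $c'\otimes g'_l$ that remain are linearly independent. Let $v$ be any nonzero combination of the outlier eigenvectors, scaled so that its coefficient vector has unit length. At our sixteen vertices,
\[
\sqrt n\,v_i=\langle\psi,y_i\rangle+o(1),
\]
where $\|\psi\|_2$ lies between two positive constants. These constants and the error are uniform in the coefficients.

Take $j$ with $|\psi_j|\ge\|\psi\|_2/2$. Compare the vertex in $\true$ at $y+\delta e_j$ with the vertex outside at $y-\delta e_j$. Their entries of $\sqrt n\,v$ differ by $2\delta\psi_j+o(1)$. For the vertex in $\true$ at $y-\delta e_j$ and the vertex outside at $y+\delta e_j$, the difference is $-2\delta\psi_j+o(1)$. The signs are opposite, so $v$ does not separate $\true$.
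\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
For the first bound, take $(w,w')=(w^*,w'^*)$, $z=(1-\phi)z^*$, $z'=\phi z^*$ and $y=z+\sqrt\Gamma z'$. By~\eqref{eq:equalrates} and homogeneity, this splitting of $y$ has cost $\Delta_\Gamma$ for both $\lambda=\mu$ and $\lambda=\nu$. Choose a coordinate $j$ with $\mu_j\ne\nu_j$. Adding $\sqrt\Gamma\delta$ to $z_j$ and subtracting $\delta$ from $z'_j$ preserves $y$. The derivative of the cost at $\delta=0$ is
\[
(\sqrt\Gamma-1)\log(z^*_j/\lambda_j).
\]
This is nonzero for both choices of $\lambda$, because $z^*_j$ lies strictly between $\mu_j$ and $\nu_j$. Hence $J(y,\mu)<\Delta_\Gamma$ and $J(y,\nu)<\Delta_\Gamma$.

For the second bound, take $w=w'=(1,1)$ and $y=(2,2,2,2)$. Let $\lambda$ be $\mu(w)$ or $\nu(w')$, so that its entries lie in $[\omega,1]$. Put $z=(1-\phi)\lambda$ and $z'=\phi(y-z)$. The first term of the cost vanishes. Since $\phi\lambda_j\le z'_j\le2\phi$, the second is at most
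\[
\sum_jz'_j\log\frac{z'_j}{\phi\lambda_j}\le8\phi\log(2/\omega).\qedhere
\]
\end{proof}

\begin{remark}
The second bound uses $W^0=W^1$. So the failure in Corollary~\ref{cor:factor} already occurs when censoring ignores the statuses, and each pair is revealed at least as often as in the model of~\cite{DGMS}.
\end{remark}

To prove Lemma~\ref{lem:entrywise}, we use the following case of~\cite[Theorem~2.1]{AFWZ}.

\begin{theorem}[\cite{AFWZ}]\label{thm:AFWZ}
Let $X$ be a symmetric random matrix with independent entries on and above the diagonal, and let $X^\star=\E X$. Let $(\lambda^\star,u^\star)$ be a unit eigenpair of $X^\star$, and let $u$ be the unit eigenvector of $X$ with the same index. Let $\Delta^\star$ be the distance from $\lambda^\star$ to the set consisting of $0$ and the other eigenvalues of $X^\star$, and suppose that $|\lambda^\star|=O(\Delta^\star)$. Let $\gamma=o(1)$. Let $\varphi$ be a fixed continuous nondecreasing function with $\varphi(0)=0$ and $\varphi(\delta)/\delta$ nonincreasing. Assume that:
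\begin{enumerate}
\item $\|X^\star\|_{2\to\infty}\le\gamma\Delta^\star$, and $\|X-X^\star\|_2\le\gamma\Delta^\star$ with high probability;
\item uniformly in $i$ and in fixed $v\ne0$, with probability $1-o(1/n)$,
\[
|((X-X^\star)v)_i|\le\Delta^\star\|v\|_\infty\,\varphi\big(\|v\|/\|v\|_\infty\big).
\]
\end{enumerate}
Then with high probability, for a suitable sign of $u$,
\[
\|u-Xu^\star/\lambda^\star\|_\infty=O\big((\gamma+\varphi(\gamma))\|u^\star\|_\infty+\gamma\|X^\star\|_{2\to\infty}/\Delta^\star\big).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:entrywise}]
Condition on an $\true$ with $|\true\cap H|=(\rho\phi+o(1))n$. Let $A^\star=\E[A_c\mid\true]$ and
\[
\bar A_{ij}=\alpha\,\theta_i\theta_j\big(\bar q+(\bar p-\bar q)\sigma_i\sigma_j\big).
\]
Both matrices have entries $O(\alpha)$. They differ only on the diagonal and on pairs that meet $E$. Hence $\|A^\star-\bar A\|_F=O(\alpha\sqrt{n|E|})=O(1)$.

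The vectors $\theta\circ\sigma$ and $\theta\circ(1-\sigma)$ are orthogonal. Their squared lengths are $(\rho_1\Theta+o(1))n$ and $(\rho_0\Theta+o(1))n$, where $\Theta=1-\phi+\phi\Gamma$. The matrix $\bar A$ vanishes on their orthogonal complement. In the orthonormal basis they define, $\bar A/(\Theta t\log n)$ converges to
\[
G=\begin{pmatrix}\rho_1\bar p&\sqrt{\rho_0\rho_1}\,\bar q\\ \sqrt{\rho_0\rho_1}\,\bar q&\rho_0\bar q\end{pmatrix}.
\]
Since $p\ne q$ and $c\ne0$, we have $(\bar p,\bar q)\ne(0,0)$. So $G$ is not a multiple of the identity, and its eigenvalues are distinct. Both $G$ and $\bar A$ have rank $k$. By Weyl's inequality and~\eqref{eq:norm}, each of $A^\star$ and $A_c$ has $k$ eigenvalues of order $\log n$, separated by order $\log n$. All their other eigenvalues are $O(\sqrt{\log n})$.

Let $(\zeta,(\chi_1,\chi_0))$ be a unit eigenpair of $G$ with $\zeta\ne0$. The corresponding eigenpair of $\bar A$ satisfies
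\[
\bar\lambda=(\zeta+o(1))\Theta t\log n,\qquad\sqrt n\,\bar u_j=\theta_j\,\chi_{\sigma_j}/\sqrt{\rho_{\sigma_j}\Theta}+o(1).
\]
By the Davis--Kahan theorem, the eigenpair of $A^\star$ has $\lambda^\star=\bar\lambda+O(1)$ and $\|u^\star-\bar u\|_2=o(1)$. The rows of $A^\star$ and $\bar A$ have length $O(\log n/\sqrt n)$, so $u^\star=A^\star u^\star/\lambda^\star$ has entries $O(n^{-1/2})$. For $j\notin E$, row $j$ of $A^\star-\bar A$ has length $O(\alpha\sqrt{|E|})=O(n^{-1/2})$. Therefore
\begin{equation}\label{eq:ustar}
u^\star_j-\bar u_j=\frac{((A^\star-\bar A)u^\star)_j}{\lambda^\star}+\Big(\bar A\Big(\frac{u^\star}{\lambda^\star}-\frac{\bar u}{\bar\lambda}\Big)\Big)_j=o(n^{-1/2})\qquad\text{uniformly in }j\notin E .
\end{equation}

We apply Theorem~\ref{thm:AFWZ} with $\gamma=C/\sqrt{\log n}$ and $\varphi(\delta)=C/\max\{1,\log(1/\delta)\}$, for a large constant $C$. Its first assumption follows from the above and~\eqref{eq:norm}. For the second, we repeat the Chernoff bound used in~\cite{AFWZ}. Let $\|v\|_\infty=1$, $\delta=\|v\|$ and $b=\max\{1,\log(1/\delta)\}$. For each $s$,
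\[
\log\E\exp\Big(\pm b\sum_j(A^s_{ij}-\E A^s_{ij})v_j\Big)\le\frac{\Gamma\alpha}2\,b^2e^b\|v\|_2^2=\frac{\delta^2b^2e^b}{2}\,\Gamma t\log n\le2\Gamma t\log n .
\]
So the sum is at most $(2\Gamma t+2)\log n/b$ in absolute value with probability at least $1-2n^{-2}$, as required.

The theorem gives $\|u-A_cu^\star/\lambda^\star\|_\infty=o(n^{-1/2})$. If $i$ is isolated, then $(A_cu^\star)_i$ involves only coordinates $j\notin E$. By~\eqref{eq:ustar},
\[
\sqrt n\,u_i=\sum_{s,a}c_s\,g(a)\,(y_i)_{s,a}+o(1+\|y_i\|_1),\qquad g(a)=\frac{\chi_a}{\zeta\,\Theta^{3/2}\sqrt{\rho_a}} .
\]
When $k=2$, the two eigenvectors of $G$ are orthogonal, so the two vectors $g$ are linearly independent.
\end{proof}

\subsection{Extreme eigenvectors: Proof of Theorem~\ref{thm:extreme}}
In this proof, $C$ and $\delta$ denote positive constants that depend only on $q,\Gamma,k$. Scale $c$ so that $\|c\|_\infty=1$, and let $\gamma=\Gamma^{1/4}$. If $|c_s|=1$, changing $w_s$ from $1$ to $\gamma$ changes $\bar q=\sum_sc_sw_sq_s$ by $\pm(\gamma-1)q_s$. So we may fix $w\in[1,\gamma]^2$ with $|\bar q|\ge(\gamma-1)\min\{q_0,q_1\}/2$.

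Split $[n]$ into $2k$ blocks of nearly equal size, and let $b(i)$ be the block of $i$. Put $\theta_i=1$ on half of each block and $\theta_i=\gamma$ on the other half, up to rounding. Let $G$ be the $2k\times2k$ all-ones matrix plus $\gamma-1$ times the adjacency matrix of a perfect matching. It has $k$ eigenvalues that are at least $\gamma-1$, and $k$ equal to $-(\gamma-1)$. Define
\[
W^s_{ij}=w_s\,\theta_i\theta_j\,G_{b(i)b(j)}\in[1,\Gamma],\qquad\bar A_{ij}=\alpha\,\bar q\,\theta_i\theta_j\,G_{b(i)b(j)} .
\]
The restrictions of $\theta$ to the blocks are orthogonal, with squared lengths at least $n/(3k)$. So $\bar A$ has $k$ eigenvalues above $\delta t\log n$ and $k$ below $-\delta t\log n$.

Off the diagonal, $\E[A_c\mid\true]-\bar A$ is supported on $\true\times\true$, where its entries are at most $2\Gamma\alpha$ in absolute value. By~\eqref{eq:norm}, with high probability,
\[
\|A_c-\bar A\|_2\le3\Gamma\rho\,t\log n .
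\]
For small $\rho$, Weyl's inequality shows that the $2k$ extreme eigenvalues of $A_c$ have absolute value at least $\delta t\log n/2$. Any $v$ in the span of their eigenvectors with $\|v\|_2=1$ is thus of the form $A_cv'$, with $\|v'\|_2\le2/(\delta t\log n)$. Put $\bar v=\bar Av'$. Then
\[
\|v-\bar v\|_2\le C\rho,\qquad\bar v_i=\theta_if_{b(i)}\quad\text{for some }f\in\R^{2k}.
\]
For small $\rho$ we have $\|\bar v\|_2\ge1/2$, so some block $b$ has $|f_b|\ge1/(2\gamma\sqrt n)$. On the two halves of this block, $\bar v$ equals $f_b$ and $\gamma f_b$.

Call $i$ \emph{bad} if $|v_i-\bar v_i|\ge(\gamma-1)|f_b|/2$. There are at most $C\rho^2n$ bad vertices. By~\eqref{eq:hoeffding}, for $\rho\le1/2$, with high probability each half of each block contains at least $\rho n/(5k)$ vertices of $\true$ and at least that many outside $\true$. Choose $\rho^*$ small enough for the requirements above and for $C\rho^*<1/(5k)$. Then each half of block $b$ contains a vertex in $\true$ and a vertex outside $\true$, neither of which is bad. The entries of $v$ at the two vertices in one half are strictly larger than those at the two vertices in the other half. So $v$ does not separate $\true$. \qed

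\end{document}
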